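# MINIMAX SECOND-ORDER THEORY OF ACTIVE LEARNING FOR LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active learning when the input distribution is unknown and can be observed only by spending part of the $T$ training data. The system is a Gaussian linear model with a fixed number $d\ge2$ of continuous regressors on a compact set, and any point of the set may be chosen as an input. We ask how closely the risk of the optimal design can be approached uniformly over all input distributions. Over all sequential algorithms and all estimators, the minimax excess risk lies between the orders $T^{-3/2}$ and $T^{-4/3}$. For semialgebraic or analytic regressors on a semialgebraic set, its exact order is $T^{-\gamma}$, where $\gamma$ is a rational number given by a deterministic design problem. Every rational number in $[4/3,3/2]$ occurs. Polynomial regression of any positive degree has $\gamma=3/2$ on an interval and $\gamma=4/3$ on every convex body of dimension at least two. On the interval, two-stage algorithms with a fixed first-stage size cannot improve on $T^{-4/3}$.

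*Key words and phrases:* Active learning, Kullback-Leibler risk, minimax lower bound, optimal experimental design, sequential sampling.

## 1. Introduction

We consider the estimation of the system

$$y=\theta'\phi(x)+e,\qquad e\sim N(0,1),\qquad \theta\in\mathrm R^d,\quad d\ge2,$$

from $T$ training data with independent errors. The input ranges over a compact subset $\mathcal X$ of a Euclidean space. The coordinates of $\phi$ are known, continuous and linearly independent. Put $J(x)=\phi(x)\phi(x)'$, and $M(r)=\int J\,dr$ for a measure $r$ on $\mathcal X$. The loss is the Kullback-Leibler divergence under an unknown input distribution $q$:

$$KL(\theta,\hat\theta\mid q)=\tfrac12(\hat\theta-\theta)'M(q)(\hat\theta-\theta).$$

At each step an *algorithm* either chooses a point of $\mathcal X$ or requests a *passive* input, which is a fresh draw from $q$. It then observes the input and its output. Its decisions may be randomized and may depend on all earlier data, and its final estimator is arbitrary. This is the protocol of Kanamori (2002), with all designs allowed. Its special feature is that there are no unlabeled data: each look at $q$ uses up a training point.

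If $q$ were known, rounding an optimal design would give the risk $V(M(q))/2T+O(T^{-2})$, where $V(G)=\inf_r\mathrm{Tr}\,GM(r)^{-1}$. We define the *minimax excess risk* as

$$\mathcal E_T=\inf_{\rm alg}\mathcal E_T({\rm alg}),\qquad 
\mathcal E_T({\rm alg})=\sup_{\theta,q}\left[\mathrm E\{KL(\theta,\hat\theta\mid q)\}-\frac{V(M(q))}{2T}\right].$$

The closest earlier work is Kanamori (2002). For regular parametric models, a parametric family of designs and a fixed $q$, he analyzed a two-stage algorithm ALA($t$) and a three-stage refinement. His remainders are $O(T^{-3/2})$, $O(T^{-8/5})$ or $O(T^{-2})$, according as the optimal proportion of passive inputs is zero, intermediate or one. These statements are pointwise in $q$ and concern those particular algorithms.

For known $q$ the problem belongs to classical design theory (Fedorov (1972), Pukelsheim (1993)). Sabato and Munos (2014) and Chaudhuri *et al.* (2015) gave finite-sample guarantees in settings where information about the inputs costs no labels. Fontaine *et al.* (2021) studied second-order terms for a known criterion and unknown noise variances. For stratified sampling with unknown variances, Carpentier and Munos (2012) proved a lower bound of order $T^{-4/3}$ on the pseudo-regret. Like theirs, our hard instances are close to degenerate. A continuum of minimax exponents is known in partial monitoring (Lattimore (2022)), and describing a minimax rate by a modulus goes back to Donoho and Liu (1991).

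In this paper we show that the best uniform remainder depends on the model, and we determine it. It is never of smaller order than $T^{-3/2}$, so no algorithm achieves $T^{-8/5}$ or $T^{-2}$ uniformly in $q$. Some exact orders are as follows.

| Model | Order of $\mathcal E_T$ |
|---|---|
| Polynomials of degree at most $n$ on an interval, $n\ge1$ | $T^{-3/2}$ |
| $\theta_1(1-x)+\theta_2x^\beta$ on $[0,1]$, $\beta\ge1$ | $T^{-(4\beta-1)/(3\beta-1)}$ |
| Polynomials of degree at most $n$ on a convex body in $\mathrm R^m$, $n\ge1$, $m\ge2$ | $T^{-4/3}$ |

In Section 2 we define a modulus which compares the cost of not knowing $q$ with the cost of observing it. In Section 3 we construct a sequential algorithm and state the lower bounds. The examples are worked out in Section 4.

Throughout, $c$ and $C$ are positive constants which depend only on the model and may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$ for all large $T$. The Frobenius norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order.

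## 2. Two costs of an unknown input distribution

Let $\mathcal M$ be the compact convex set of the matrices $M(r)$, where $r$ is a probability. Fix a probability $\mu$ with $M(\mu)$ non-singular, and reparametrize so that $M(\mu)=I$. Put $D=\max_x|\phi(x)|^2$, and let $z$ attain the maximum. For $G=LL'$ and $K\succeq0$ define

$$\Phi(G,K)=\lim_{\eta\downarrow0}\mathrm{Tr}\,G(K+\eta I)^{-1}=\sup_P\{2\,\mathrm{Tr}\,P'L-\mathrm{Tr}\,P'KP\}.\tag{2.1}$$

This function is linear in $G$, convex and decreasing in $K$, and jointly lower semicontinuous. We have $V(G)=\min_{K\in\mathcal M}\Phi(G,K)$, and we call a minimizer *optimal for* $G$. For $G\in\mathcal M$ we have $V(G)\le\Phi(G,G)\le d$. Put

$$\ell(G,K)=\Phi(G,K)-V(G),\qquad \ell_\epsilon(G,K)=\ell(G,K)+\epsilon\,\mathrm{Tr}\,K^{-1}.$$

For $G\in\mathcal M$ the two costs are

$$A_G(\epsilon)=V(G+\epsilon I)-V(G)=\min_{K\in\mathcal M}\ell_\epsilon(G,K),\tag{2.2}$$

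$$B_G(w)=\min_{H\in\mathcal M}\ell\big(G,\,wG+(1-w)H\big)\qquad(0\le w\le1),\tag{2.3}$$

with $B_G(w)=\infty$ for $w>1$. After $t$ passive inputs, a part of $q$ with mass $1/t$ may still be unseen, and $A_G(1/t)$ is the cost of guarding against it. The cost of including those $t$ inputs in the design is $B_G(t/T)$. For real $T>0$ we define the modulus

$$\rho(T)=\sup_{G\in\mathcal M,\ t>0}\min\{A_G(1/t),\,B_G(t/T)\}.\tag{2.4}$$

**LEMMA 2.1.** *Let $G,\tilde G\in\mathcal M$, $k\ge1$ and $\epsilon>0$.*

(a) *$A_G(\epsilon)$ is continuous in $(G,\epsilon)$, and $\sqrt k\,A_G(\epsilon)\le A_G(k\epsilon)\le kA_G(\epsilon)$.*

(b) *$0<A_G(\epsilon)\le2d\sqrt\epsilon+d\epsilon$, and $A_{J(z)}(\epsilon)\ge2\sqrt{\epsilon/D}$.*

(c) *$B_G(w)$ is lower semicontinuous in $G$, $B_G(kw)\ge kB_G(w)$, and $B_G(w)\le dw$ for $w\le1$.*

(d) *For non-singular $K\in\mathcal M$,*

$$\ell_\epsilon(\tilde G,K)\le2\big(1+\|\tilde G^{1/2}-G^{1/2}\|^2/\epsilon\big)\,\ell_\epsilon(G,K).$$

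PROOF. By (2.1), $\Phi(LL',K)$ is jointly convex in $(L,K)$. Hence $L\mapsto V(LL')$ is convex. It is finite, even and homogeneous of degree two, so it is continuous and its square root is a seminorm. (This is the geometry behind Elfving's theorem.)

(a) Taking $L=(G^{1/2},sI)$ shows that $s\mapsto A_G(s^2)$ is convex. By (2.2), $\epsilon\mapsto A_G(\epsilon)$ is concave. Both functions vanish at zero, which gives the two inequalities.

(b) Taking $L=G^{1/2}$ and $P$ proportional to $I$ in (2.1) gives $V(G)\ge(\mathrm{Tr}\,G^{1/2})^2/D$ for every $G\succeq0$. Hence $A_G(\epsilon)\ge\epsilon V(I)>0$. Since $d\ge2$, it also gives $V(J(z)+\epsilon I)\ge(\sqrt D+\sqrt\epsilon)^2/D$, whereas $V(J(z))\le1$. The upper bound follows from the triangle inequality $\sqrt{V(G+\epsilon I)}\le\sqrt{V(G)}+\sqrt{\epsilon V(I)}$.

(c) Semicontinuity follows from that of $\Phi$ and the compactness of $\mathcal M$. If $kw\le1$, mix the matrix attaining $B_G(kw)$ with an optimal matrix, in the proportions $1/k$ and $1-1/k$. Convexity gives $B_G(w)\le B_G(kw)/k$. Finally $B_G(1)\le d$.

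(d) The function $h(L)=\ell(LL',K)$ is a quadratic form minus a convex function, so

$$h(L+\Delta)+h(L-\Delta)\le2h(L)+2\,\mathrm{Tr}\,\Delta'K^{-1}\Delta.$$

Take $L=G^{1/2}$ and $\Delta=\tilde G^{1/2}-L$, and use $h(L-\Delta)\ge0$. ∎

By (a), replacing $I$ in (2.2) by another fixed positive definite matrix changes $\rho$ by at most a constant factor. So the order of $\rho$ may be computed in any basis. By semicontinuity, the supremum in (2.4) may be restricted to non-singular $G$. Moreover, for $T\ge1$,

$$cT^{-1/2}\le\rho(T)\le CT^{-1/3},\qquad \rho(T/2)\le2\rho(T).\tag{2.5}$$

For the first inequality take $G=J(z)$ and $t=2T$. For the second use (c) when $t\le T^{2/3}$ and (b) otherwise. For the third replace $t$ by $2t$ and use (a).

We also need a form of the classical equivalence theorem.

**LEMMA 2.2.** *Let $G=M(q)$ be non-singular, let $0\le w<1$, and let $K=wG+(1-w)M(r)$ attain (2.3). Put*

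$$N=K^{-1}GK^{-1},\qquad g^*=\max_x\phi(x)'N\phi(x),\qquad f=g^*-\phi'N\phi.$$

*Then $f$ vanishes on the support of $r$, and $0\le f\le g^*\le d/(1-w)$. If $w=0$ then $g^*=V(G)$. For every probability $\nu$,*

$$\ell(G,M(\nu))\ge B_G(w)+\int f\,d\nu-w\int f\,dq.\tag{2.6}$$

PROOF. Since $\Phi(G,K)\le d$, the matrix $K$ is non-singular. Differentiating as $r$ moves towards a point mass at $x$ gives $\phi(x)'N\phi(x)\le\mathrm{Tr}\,NM(r)$. Thus $\int f\,dr=0$, and

$$\Phi(G,K)=\mathrm{Tr}\,NK=g^*-w\int f\,dq\ge(1-w)g^*.$$

The choice $P=K^{-1}L$ in (2.1) gives $\Phi(G,M(\nu))\ge2\Phi(G,K)-g^*+\int f\,d\nu$, which is (2.6). ∎

## 3. Sequential algorithm and lower bounds

The following algorithm samples passively until guarding against unseen inputs has become cheap. We call it SALA, for sequential active learning algorithm. Put

$$\delta=\rho(T/2),\qquad d_0=\frac{d(d+1)}2+1,\qquad \hat G_t=\frac1t\Big\{I+\sum_{s<t}J(x_s)\Big\}\in\mathcal M.$$

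The threshold $\delta$ depends only on the model and on $T$.

**SALA**

*Step 1.* Request passive inputs $x_1,x_2,\ldots$ one at a time. Stop after $x_\sigma$, where $\sigma\ge1$ is the first index with $A_{\hat G_{\sigma+1}}(1/(\sigma+1))\le\delta$.

*Step 2.* Let $H_1$ be a minimizer in (2.3) for $G=\hat G_\sigma$ and $w=2\sigma/T$. Let $K_2$ be optimal for $\hat G_{\sigma+1}+I/(\sigma+1)$. Put

$$H=\frac{I+(T/2-\sigma)H_1+(T/2)K_2}{T-\sigma+1}.$$

*Step 3.* By Carathéodory's theorem, write $H$ as a convex combination $\sum_{i=1}^{d_0}h_iJ(z_i)$. Choose the input $z_i$ exactly $\lceil(T-\sigma-d_0)h_i\rceil$ times. Choose any remaining inputs equal to $z$.

*Step 4.* Return the least squares estimator based on all $T$ data.

We shall see that $\sigma\le T/2$ for large $T$, so these steps are well defined.

**THEOREM 3.1.** *For every $k\ge2$ there is $c_k>0$ such that, for all large $T$,*

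$$c_k\Big\{\rho(T)-\frac1k\,\rho\Big(\frac T{k^2}\Big)\Big\}-\frac CT\ \le\ T\mathcal E_T\ \le\ T\mathcal E_T({\rm SALA})\ \le\ C\rho(T).\tag{3.1}$$

*Moreover,*

$$cT^{-3/2}\le\mathcal E_T\le CT^{-4/3}.\tag{3.2}$$

*The lower bounds remain true if $q$ is restricted to a fixed convex class of probabilities whose matrices $M(q)$ are dense in $\mathcal M$, with constants depending on the class.*

The proof is given in the Appendix. On $[0,1]$, the finite mixtures of beta distributions form such a class.

**COROLLARY 3.1.** (a) *If $\rho(T)\asymp T^{-\alpha}$, then $\mathcal E_T\asymp T^{-1-\alpha}$, and SALA attains this order.*

(b) *Suppose that $\mathcal X$ is semialgebraic, and that $\phi$ is either semialgebraic or real analytic on a neighborhood of $\mathcal X$. Then the hypothesis of* (a) *holds with a rational $\alpha$. Hence $\mathcal E_T\asymp T^{-\gamma}$ for a rational $\gamma\in[4/3,3/2]$.*

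PROOF. (a) By (2.5), $1/3\le\alpha\le1/2$. If $\alpha=1/2$, the lower bound is (3.2). If $\alpha<1/2$, then for each $k$ we have $k^{-1}\rho(T/k^2)\le Ck^{2\alpha-1}\rho(T)$ for large $T$, with $C$ independent of $k$. Fix $k$ with $Ck^{2\alpha-1}\le1/2$ and apply (3.1).

(b) We use two facts about globally subanalytic sets (van den Dries (1986)). They are closed under first-order definitions. Also, a positive function on a half-line whose graph is such a set is asymptotic at infinity to a constant times a rational power. The graph of $\phi$ is globally subanalytic. So is $\mathcal M$, which consists of the convex combinations of $d_0$ matrices $J(x)$. By (2.1)–(2.4), so is the graph of $\rho$. ∎

We call an algorithm *two-stage* if it collects its data in two batches, fixes all requests of a batch before seeing any data of that batch, and makes a non-random number of passive requests in the first batch. Kanamori's ALA($t$) has this form.

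**THEOREM 3.2.** *Suppose that $B_G(w)\ge bw$ on $[0,1]$ for some $G\in\mathcal M$ and $b>0$. Then, for all large $T$, every two-stage algorithm has $\mathcal E_T({\rm alg})\ge cT^{-4/3}$.*

This is also proved in the Appendix.

## 4. Examples

A rate better than $T^{-4/3}$ is possible if passive inputs become cheap whenever the optimal design is nearly singular. The next lemma makes this quantitative. Its hypothesis can be checked in any basis.

**LEMMA 4.1.** *Let $\beta\ge1$ and $0<a\le1$. Suppose that every non-singular $G\in\mathcal M$ has an optimal $K$, with smallest eigenvalue $\lambda$, such that*

$$K\preceq aG+M(\nu)\tag{4.1}$$

*for a non-negative measure $\nu$ of mass $1-a+\eta$, where $0\le\eta\le C\lambda^{1/\beta}$. Then $\rho(T)\le CT^{-\beta/(3\beta-1)}$ for large $T$.*

PROOF. Put $w_0=a/(1+\eta)$, so that $w_0\ge c$. Dividing (4.1) by $1+\eta$ shows that $B_G(w_0)\le\eta V(G)$. By Lemma 2.1(c), $B_G(w)\le C\lambda^{1/\beta}w$ for $w\le c$. By (2.2), $A_G(1/t)\le d/(t\lambda)$. So for $1\le t\le cT$ the minimum in (2.4) is at most

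$$C\min\{t^{-1/2},\ (t\lambda)^{-1},\ \lambda^{1/\beta}t/T\}.$$

The geometric mean of these three terms, with weights proportional to $2\beta-2$, $1$ and $\beta$, equals $T^{-\beta/(3\beta-1)}$. For $t<1$ we have $B_G(t/T)\le d/T$. For $t>cT$ we have $A_G(1/t)\le CT^{-1/2}$. ∎

*Example 1.* (Two-parameter models)

**THEOREM 4.1.** *Let $\mathcal X=[0,1]$ and $\phi(x)=(1-x,\,x^\beta)'$ with $\beta\ge1$. Then*

$$\mathcal E_T\asymp T^{-(4\beta-1)/(3\beta-1)}.$$

PROOF. Since $1-x+x^\beta\le1$, the Cauchy-Schwarz inequality gives $J(x)\preceq\mathrm{diag}(1-x,x^\beta)$. With $g_i=\sqrt{G_{ii}}$, it follows that

$$\Phi(G,M(r))\ge\frac{(g_1+g_2)^2}{1-\int(x-x^\beta)\,dr}.\tag{4.2}$$

Hence $V(G)=(g_1+g_2)^2$. This value is attained at $K=\mathrm{diag}(g_1,g_2)/(g_1+g_2)$, the matrix of a design on $\{0,1\}$.

We check (4.1). Note that $\min(g_1,g_2)\le2\lambda$. If $g_2\le g_1$, then $\int x\,dq\le g_2^{1/\beta}$, and we put $x_*=0$. Otherwise $\int(1-x)\,dq\le g_1$, and we put $x_*=1$. Since $J$ is Lipschitz, in both cases

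$$J(x_*)\preceq G+C\lambda^{1/\beta}\{J(0)+J(1)\}.$$

The optimal design gives $x_*$ weight at least $1/2$. Applying the last display to the term $J(x_*)/2$ of $K$ gives (4.1) with $a=1/2$. Thus $\rho(T)\le CT^{-\beta/(3\beta-1)}$.

For $\beta=1$ the reverse bound is (2.5). For $\beta>1$ take

$$t=T^{2\beta/(3\beta-1)},\qquad x=t^{-1/(2\beta)},\qquad G=J(x).$$

Then $g_2=t^{-1/2}$ and $g_1\to1$, so $A_G(1/t)\ge ct^{-1/2}$. By (4.2), $B_G(t/T)\ge cxt/T$ for large $T$. Both $t^{-1/2}$ and $xt/T$ equal $T^{-\beta/(3\beta-1)}$. Corollary 3.1(a) completes the proof. ∎

Every exponent in $(4/3,3/2]$ is obtained in this way. The rational ones come from rational $\beta$, for which the model is semialgebraic. For instance, $\beta=2$ gives $7/5$ and $\beta=3$ gives $11/8$.

*Example 2.* (Polynomial regression) This family contains the cubic model used in Kanamori's simulations, here with unrestricted designs.

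**THEOREM 4.2.** *Let $\mathcal X\subset\mathrm R^m$ be compact and convex with non-empty interior. Let the model consist of all polynomials of total degree at most $n$, where $n\ge1$.*

(a) *If $m=1$, then $\mathcal E_T\asymp T^{-3/2}$, while every two-stage algorithm has $\mathcal E_T({\rm alg})\ge cT^{-4/3}$ for large $T$.*

(b) *If $m\ge2$, then $\mathcal E_T\asymp T^{-4/3}$.*

Part (a) rests on the following comparison of moments.

**LEMMA 4.2.** *Let $\phi=(1,x,\ldots,x^n)'$ on $[0,1]$. Let $q$ and $r$ be probabilities such that $K=M(r)$ has smallest eigenvalue $\lambda>0$ and $M(q)\preceq C_0K^2$. Then every polynomial $f$ of degree at most $2n$ which is non-negative on $[0,1]$ satisfies*

$$\int f\,dq\le C_1\Big\{\int f\,dr+\lambda\int_0^1f\,dx\Big\},\tag{4.3}$$

*where $C_1\ge1$ depends only on $n$ and $C_0$.*

PROOF. We may assume that $r$ has infinite support. Otherwise we double $C_0$, mix $r$ with a small multiple of Lebesgue measure, and pass to the limit.

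For a polynomial $u$, let $|u|$ be the Euclidean norm of its coefficients and $\|u\|_q$ its $L^2(q)$ norm. Put $[u]=\max_{0\le i\le n}|\int ux^i\,dr|$. The hypothesis gives

$$\|u\|_q\le C[u]\qquad(\deg u\le n).\tag{4.4}$$

Let $p_j$ and $\pi_j$ be the monic orthogonal polynomials for $dr$ and $x(1-x)\,dr$, with squared norms $\lambda_j$ and $\kappa_j$. Their zeros lie in $[0,1]$. Hence, up to degree $n+1$, the unit triangular matrices expressing them in monomials are bounded uniformly in $r$, and so are the inverse matrices. Expanding $x^i$ in the two orthogonal bases, we obtain

$$[p_j]\le C\lambda_j,\qquad[x(1-x)\pi_j]\le C\kappa_j\qquad(j\le n).\tag{4.5}$$

In particular $\|p_j\|_q\le C\lambda_j$ for $j\le n$.

We have $\lambda_{j+1}\le\int x^2p_j^2\,dr\le\lambda_j$. Hence $\int u^2dr\ge c\lambda_n|u|^2$ for $\deg u\le n$, that is, $\lambda_n\le C\lambda$. The three-term recurrence

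$$p_{n+1}=(x-a_n)p_n-(\lambda_n/\lambda_{n-1})p_{n-1},\qquad a_n\in[0,1],$$

now gives $\|p_{n+1}\|_q\le C\lambda$.

Let $\deg u\le n+1$. For $j\le n$ the coefficient of $p_j$ in $u$ is $\lambda_j^{-1}\int up_j\,dr$, whose absolute value is at most $C[u]/\lambda_j$. The coefficient of $p_{n+1}$ has absolute value at most $|u|$. Therefore (4.4) extends by one degree:

$$\|u\|_q\le C([u]+\lambda|u|)\qquad(\deg u\le n+1).$$

Apply this to $u=x(1-x)\pi_j$ with $j\le n-1$. Since $\pi_j$ is bounded on $[0,1]$, (4.5) yields

$$\int x(1-x)\pi_j^2\,dq\le C(\kappa_j+\lambda).$$

For $s=\sum_{j<n}c_j\pi_j$ it follows that

$$\int x(1-x)s^2\,dq\le C\sum_jc_j^2(\kappa_j+\lambda)\le C\Big\{\int x(1-x)s^2\,dr+\lambda|s|^2\Big\}.$$

As $|s|^2\le C\int_0^1x(1-x)s^2dx$, this proves (4.3) for $f=x(1-x)s^2$. For $f=u^2$ with $\deg u\le n$, (4.3) follows from $M(q)\preceq CK$. By the Markov-Lukács theorem (Szegő (1975), Section 1.21), every $f$ in the lemma is a sum of two polynomials of these forms. ∎

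PROOF OF THEOREM 4.2. (a) Take $\mathcal X=[0,1]$. Let $G=M(q)$ be non-singular and let $K=M(r)$ be optimal. Lemma 2.2 with $w=0$ gives $G=KNK$, where $N\succ0$ and $\phi'N\phi\le d$. Integrating over $[0,1]$ shows that $N$ is bounded uniformly in $G$. Thus Lemma 4.2 applies.

With $a=1/C_1$, the functional

$$f\mapsto\int f\,dr+\lambda\int_0^1f\,dx-a\int f\,dq$$

is non-negative on the polynomials of degree at most $2n$ that are non-negative on $[0,1]$. By the duality between these polynomials and the closed moment cone, it is represented by a non-negative measure $\nu$, of mass $1-a+\lambda$. Then $aG+M(\nu)=K+\lambda M(dx)\succeq K$. So (4.1) holds with $\beta=1$, and $\rho(T)\asymp T^{-1/2}$.

Next let $q$ be uniform, and let $f$ be the function of Lemma 2.2 with $w=0$. Since $N\succ0$, it has degree exactly $2n$. It vanishes on the support of $r$, which has at least $n+1$ points. Its interior zeros have even multiplicity. Counting zeros gives

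$$f(x)=x(1-x)s(x)^2,\qquad s\ne0,\quad\deg s=n-1.\tag{4.6}$$

By (2.6), $\ell(G,M(\nu))\ge\int f\,d\nu$ for all $\nu$. Hence $B_G(w)\ge bw$ with $b=\int_0^1f\,dx>0$, and Theorem 3.2 applies.

(b) Write $x=(\xi_1,\ldots,\xi_m)$. After a similarity, we may assume that the segment from $0$ to $(1,0,\ldots,0)$ is a diameter of $\mathcal X$. Every point of $\mathcal X$ is within distance one of both ends, so

$$0\le\xi_1\le1,\qquad \xi_2^2\le2\min(\xi_1,1-\xi_1)\le4\xi_1(1-\xi_1).\tag{4.7}$$

Let $q$ be uniform on the segment, and let $G=M(q)$ in the monomial basis. Let $G_1$, $K_1$, $V_1$ be the information matrix, optimal matrix and optimal value for the uniform distribution in (a). Extend $G_1^{1/2}$ and $K_1^{-1}G_1^{1/2}$ by zero rows, one for each additional monomial, to matrices $L$ and $P$. Then

$$G=LL',\qquad\mathrm{Tr}\,P'L=V_1,\qquad|P'\phi(x)|^2=V_1-f(\xi_1).$$

By (2.1), $\Phi(G,M(\nu))\ge V_1+\int f(\xi_1)\,d\nu$. The univariate design attains $V_1$. Hence $V(G)=V_1$ and $B_G(w)\ge bw$.

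Let $v\neq0$ be the coefficient vector of $\xi_2s(\xi_1)/2$, a polynomial of degree $n$. By (4.6) and (4.7),

$$|P'\phi(x)|^2+(v'\phi(x))^2\le V_1\qquad(x\in\mathcal X).$$

Append the column $v$ to $P$ and the column $\sqrt\epsilon\,v/|v|$ to $L$. Since $vv'/|v|^2\preceq I$, (2.1) gives $V(G+\epsilon I)\ge V_1+2|v|\sqrt\epsilon$. The choice $t=T^{2/3}$ now shows that $\rho(T)\ge cT^{-1/3}$. The result follows from (2.5) and Corollary 3.1(a). ∎

## 5. Conclusion

For Gaussian linear models with unrestricted designs, we have bounded from both sides the uniform price of learning the input distribution from the training data. For the semialgebraic and analytic models of Corollary 3.1, this price is of order $\rho(T)/T$, and its possible exponents are exactly the rational numbers in $[4/3,3/2]$. One stopping rule attains all of them without a logarithmic loss. For polynomial regression on an interval, it improves on every two-stage algorithm by a factor of order at least $T^{1/6}$ in worst-case excess risk.

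These are worst-case results, and the hardest input distribution may change with $T$. They therefore do not conflict with pointwise expansions. We have not determined the leading constants, and we have not treated restricted design families or nonlinear models.

## Appendix: Proofs of Theorems 3.1 and 3.2

Let $X_1,X_2,\ldots$ be an independent sample from $q$, from which the passive inputs are read in order. Put $S_T=\sum_{s=1}^TJ(x_s)$.

### A.1 The upper bound

We use the inequality

$$\|U^{1/2}-W^{1/2}\|\le\|W^{-1/2}(U-W)\|\qquad(U\succeq0,\ W\succ0).\tag{A.1}$$

To verify it, let $(a_i,u_i)$ and $(b_j,v_j)$ be orthonormal eigensystems of $U$ and $W$. The squares of the two sides are the sums of $(\sqrt{a_i}-\sqrt{b_j})^2$ and of $(a_i-b_j)^2/b_j$, with the same weights $(u_i'v_j)^2$. The inequality holds term by term.

Fix $q$. Put $G=M(q)$ and $Z_t=1+t\|\hat G_t^{1/2}-G^{1/2}\|^2$, where $\hat G_t$ is defined for all $t\ge1$ from $X_1,X_2,\ldots$

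*The design is good for the empirical matrix.* By (2.4), for every $t$ either $A_{\hat G_t}(1/t)\le\delta$ or $B_{\hat G_t}(2t/T)\le\delta$. The second alternative is impossible for $t>T/2$, so Step 1 terminates. For large $T$ we have $A_{\hat G_1}(1)=V(I)>\delta$. Hence the definition of $\sigma$ gives

$$A_{\hat G_\sigma}(1/\sigma)>\delta,\qquad B_{\hat G_\sigma}(2\sigma/T)\le\delta,\qquad\sigma\le T/2.\tag{A.2}$$

Thus $K_1=(2\sigma/T)\hat G_\sigma+(1-2\sigma/T)H_1$ satisfies $\ell(\hat G_\sigma,K_1)\le\delta$.

The stopping condition says that $\ell_{1/(\sigma+1)}(\hat G_{\sigma+1},K_2)\le\delta$. Since $\hat G_\sigma\succeq I/\sigma$ and $\|\hat G_{\sigma+1}-\hat G_\sigma\|\le2D/(\sigma+1)$, (A.1) gives

$$\|\hat G_{\sigma+1}^{1/2}-\hat G_\sigma^{1/2}\|^2\le4D^2/(\sigma+1).$$

By Lemma 2.1(d), $\ell_{1/\sigma}(\hat G_\sigma,K_2)\le C\delta$. Put $K=(K_1+K_2)/2$. Convexity and $K^{-1}\preceq2K_2^{-1}$ give $\ell_{1/\sigma}(\hat G_\sigma,K)\le C\delta$. A second use of Lemma 2.1(d) yields

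$$\ell_{1/\sigma}(G,K)\le C\delta Z_\sigma.\tag{A.3}$$

*The risk.* We have $TK=\sum_{s<\sigma}J(x_s)+(T-\sigma+1)H$. Hence Step 3 ensures $S_T\succeq(1-C/T)\,TK$. The inputs do not depend on the outputs, so the risk equals $\frac12\mathrm E\,\mathrm{Tr}\,GS_T^{-1}$ for every $\theta$. Therefore

$$2T\,\mathrm E\{KL\}-V(G)\le C\delta\,\mathrm EZ_\sigma+C/T.\tag{A.4}$$

It remains to bound $\mathrm EZ_\sigma$ uniformly in $q$ and $T$.

*A maximal inequality.* Let $Y_j=\max\{Z_t:2^j\le t<2^{j+1}\}$ for $j\ge0$. We claim that $\mathrm EY_j^2\le C$. Put $n=2^j$, $W=G+I/n$ and $\zeta_s=W^{-1/2}\{J(X_s)-G\}$. For $n\le t<2n$,

$$\hat G_t-W=\frac1t\sum_{s<t}\{J(X_s)-G\}+\frac{I-G}t-\frac In.$$

Using (A.1), $W\succeq I/n$ and $\|W^{1/2}-G^{1/2}\|^2\le d/n$, we obtain

$$Y_j\le C\Big(1+\frac1n\max_{t\le2n}\Big\|\sum_{s\le t}\zeta_s\Big\|^2\Big).$$

The $\zeta_s$ are independent and centered. They satisfy $\mathrm E\|\zeta_s\|^2\le D\,\mathrm{Tr}\,W^{-1}G\le Dd$ and $\|\zeta_s\|^2\le4D^2n$. Hence

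$$\mathrm E\Big\|\sum_{s\le2n}\zeta_s\Big\|^4\le2n\,\mathrm E\|\zeta_1\|^4+12n^2(\mathrm E\|\zeta_1\|^2)^2\le Cn^2.$$

Doob's inequality proves the claim.

*Location of the stopping time.* By Lemma 2.1(a) and (b), there is a non-random $t_*>0$ with $A_G(1/t_*)=\delta$. By (A.3), $A_G(1/\sigma)\le C\delta Z_\sigma$. By (A.2) and Lemma 2.1(d), $\delta<2Z_\sigma A_G(1/\sigma)$. The first inequality of Lemma 2.1(a) turns these two bounds into

$$\max(\sigma/t_*,\,t_*/\sigma)^{1/2}\le CZ_\sigma.$$

Put $j_*=\log_2t_*$. On the event $2^j\le\sigma<2^{j+1}$ we get $Z_\sigma\le C2^{-|j-j_*|/2}Y_j^2$. Consequently

$$\mathrm EZ_\sigma\le C\sum_{j\ge0}2^{-|j-j_*|/2}\,\mathrm EY_j^2\le C.$$

Together with (A.4) and (2.5), this proves the upper bounds in (3.1) and (3.2).

### A.2 The lower bounds

Fix an algorithm, and give $\theta$ the prior $N(0,I)$. From now on expectations include this prior. Whatever the sampling rule, the posterior is normal with covariance $(I+S_T)^{-1}$. Put $K_T=(I+S_T)/(T+1)\in\mathcal M$. The Bayes risk under $q$ is at least $\mathrm E_q\Phi(M(q),K_T)/\{2(T+1)\}$. Therefore, for every $q$,

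$$\mathrm E_q\,\ell(M(q),K_T)\le R,\qquad R:=2(T+1)\mathcal E_T({\rm alg})+d/T.\tag{A.5}$$

In particular $R\ge0$.

For $k\ge2$ put $\Gamma_G(\epsilon)=A_G(\epsilon)-A_G(k\epsilon)/k\ge0$. Since $\Phi$ is linear in its first argument, every $K\in\mathcal M$ satisfies

$$\Big(1-\frac1k\Big)\ell(G,K)+\frac1k\,\ell(G+k\epsilon I,K)\ge\Gamma_G(\epsilon).\tag{A.6}$$

**LEMMA A.1.** *For $G\in\mathcal M$ and $t\ge1$,*

$$R\ge\tfrac18e^{-5k}\min\{\Gamma_G(1/t),\,B_G(t/T)\}-d/T.$$

PROOF. By semicontinuity we may assume that $G=M(q)$ is non-singular. Put $\epsilon=1/t$, $n=\lceil4t\rceil\le5t$ and

$$q_1=\frac{q+k\epsilon\mu}{1+k\epsilon}.\tag{A.7}$$

Let $F$ be the event that fewer than $n$ passive inputs are requested. The variables $1_F$ and $K_T1_F$ depend on the passive sample only through $X_1,\ldots,X_{n-1}$. We have $q\le(1+k\epsilon)q_1$ and $G+k\epsilon I=(1+k\epsilon)M(q_1)$. Hence (A.5) gives

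$$\mathrm E_q\{\ell(G+k\epsilon I,K_T)1_F\}\le(1+k\epsilon)^nR\le e^{5k}R.$$

By (A.6), $\mathrm P_q(F)\,\Gamma_G(\epsilon)\le2e^{5k}R$. This proves the lemma if $\mathrm P_q(F)\ge1/4$.

Suppose that $\mathrm P_q(F)<1/4$. Then $n\le T$, so $w=t/T\le1/4$. Take $f$ from Lemma 2.2 for this $w$, so that $0\le f\le2d$. Put $\bar f=\int f\,dq$ and $U=\sum_{s\le n}f(X_s)$. By Chebyshev's inequality,

$$\mathrm P_q(U<n\bar f/2-2d)\le\frac{2dn\bar f}{(n\bar f/2+2d)^2}\le\frac12.$$

So with probability at least $1/4$, the algorithm uses all of $X_1,\ldots,X_n$ and $U\ge2t\bar f-2d$. We have $K_T=M(\nu)$, where $\nu$ is the average of $\mu$ and the $T$ point masses at the inputs. On the event just described,

$$\int f\,d\nu\ge\frac U{2T}\ge w\bar f-\frac dT.$$

By (2.6), $\ell(G,K_T)\ge B_G(w)-d/T$ on this event. Since $\ell\ge0$, we get $R\ge\{B_G(w)-d/T\}/4$. ∎

We now prove the lower bound in (3.1). Consider any pair $(G,t)$ with

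$$\omega:=\min\{A_G(1/t),B_G(t/T)\}>\rho(T/k^2)/k.$$

By Lemma 2.1(c), $B_G(kt/T)\ge k\omega>\rho(T/k^2)$. The pair $(G,t/k)$ enters the supremum defining $\rho(T/k^2)$. Hence $A_G(k/t)\le\rho(T/k^2)$, and so $\Gamma_G(1/t)\ge\omega-\rho(T/k^2)/k$. If $t\ge1$, Lemma A.1 gives

$$R\ge\tfrac18e^{-5k}\{\omega-\rho(T/k^2)/k\}-d/T.$$

This inequality is trivial if $t<1$, because then $\omega\le d/T$. It is also trivial if $\omega\le\rho(T/k^2)/k$. Taking the supremum over all $(G,t)$ proves (3.1).

For (3.2), take $k=9d^2D$. By Lemma 2.1(b), whenever $k\epsilon\le1$,

$$\Gamma_{J(z)}(\epsilon)\ge2\sqrt{\epsilon/D}-3d\sqrt{\epsilon/k}=\sqrt{\epsilon/D}.\tag{A.8}$$

Lemma A.1 with $G=J(z)$ and $t=2T$ gives $R\ge cT^{-1/2}$ for large $T$.

If $q$ is restricted to a class as in the theorem, choose $\mu$ in that class. The class is then closed under (A.7). So Lemma A.1 holds for a dense set of matrices $G$, and by semicontinuity for all of them. This completes the proof of Theorem 3.1. ∎

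### A.3 Two-stage algorithms

Let $t$ be the number of passive requests in the first batch. Under a distribution whose matrix is the $G$ of Theorem 3.2, we have $\mathrm EK_T=wG+(1-w)H$ with $w=t/(T+1)$ and $H\in\mathcal M$. Jensen's inequality and (A.5) give $R\ge bt/(T+1)$. This suffices if $t\ge T^{2/3}$.

Otherwise put $\epsilon=T^{-2/3}$ and $k=9d^2D$, and let $T$ be so large that $k\epsilon\le1$. Let $q_0$ be the point mass at $z$, define $q_1$ from it by (A.7), and put $G_i=M(q_i)$.

Let $\bar K_i$ be the conditional mean of $K_T$ under $q_i$, given the first batch and the list of second-batch requests. It is obtained from $K_T$ by replacing $J(x_s)$ by $G_i$ for each passive request in the second batch. By Jensen's inequality, $\mathrm E_{q_i}\ell(G_i,\bar K_i)\le R$.

Put $K=(\bar K_0+k\epsilon I)/(1+k\epsilon)\in\mathcal M$. Since $G_1\preceq G_0+k\epsilon I$, we have $\bar K_i\preceq(1+k\epsilon)K$ for $i=0,1$. Therefore

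$$\mathrm E_{q_i}\ell(G_i,K)\le2R+dk\epsilon\qquad(i=0,1).$$

The matrix $K$ depends on the passive sample only through $X_1,\ldots,X_t$, and $(1+k\epsilon)^{t+1}\le2e^k$. The change of measure used in Lemma A.1, together with (A.6), gives $\Gamma_{J(z)}(\epsilon)\le C(R+\epsilon)$. By (A.8), $R\ge cT^{-1/3}$ for large $T$. This proves Theorem 3.2. ∎
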